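\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,framed,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\CCV}{\mathsf{CCV}}
\newcommand{\COCO}{\mathsf{COCO}}

\title{A One-Potential Proof of Polylogarithmic\\ Constraint Violation for COCO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization ($\COCO$), a learner faces adversarial convex costs and constraints for $T$ rounds on a $d$-dimensional convex set. Sarkar and Sinha recently proved that continuous Hedge with elimination has $O(\sqrt{dT\log T})$ regret and $O(d\log^2T)$ cumulative constraint violation ($\CCV$). They use one potential for the regret and a second, analyzed in two regimes, for the $\CCV$. We give a short proof of the same theorem, for the same algorithm and parameters, in which the second potential and its analysis are not needed. The regret calculation already yields a negative term that is exponential in the number of significant violations. Since the regret cannot fall below $-O(T)$, that number is small. As an extension, we show that averaging over the learning rate lowers the $\CCV$ to $O(d\log T)$ with the same order of regret.
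\end{abstract}

\section{Introduction}
Constrained Online Convex Optimization ($\COCO$) models a learner who must act before knowing either the cost of an action or whether it is allowed. In round $t$ the learner commits to a point $x_t$ of a convex set $\X\subset\R^d$. An adaptive adversary answers with a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. The benchmark is the set $\X^\star$ of points of $\X$ that meet all $T$ constraints.

\begin{assumption}[Common Feasibility]\label{as:feas}
The set $\X^\star$ is nonempty.
\end{assumption}

\noindent The learner would like both of the following to be small:
\[
 \Regret_T=\max_{u\in\X^\star}\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr),
 \qquad
 \CCV_T=\sum_{t=1}^T\max\{0,g_t(x_t)\}.
\]

\citet{ss26b} showed that, in fixed dimension, $O(\sqrt{T\log T})$ regret is compatible with $O(\log^2T)$ $\CCV$. Their policy plays the mean of a Hedge density on the points that are still nearly feasible, and lowers its learning rate after each violation that exceeds a small tolerance. By Gr\"unbaum's inequality, such a violation deletes a constant share of the Hedge mass. The obstacle in their $\CCV$ analysis is that this mass may occupy very little volume. They overcome it with a dedicated potential that tracks both volume and learning rate.

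Our observation is that the deleted volume never has to be estimated. Let $M$ be the number of violations that exceed the tolerance, let $H=d\log T$, and let $\eta_1$ be the initial learning rate. In normalized units, the regret calculation alone gives
\begin{equation}\label{eq:main}
 \Regret_T+\frac{H}{3\eta_1}\Bigl(1+\frac1{10H}\Bigr)^{M}
 \le 1+\eta_1T+\frac{4H}{3\eta_1}.
\end{equation}
The regret bound follows from $M\ge0$, and the $\CCV$ bound follows from $\Regret_T\ge-T$. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:ext}, on which that proof does not depend, modifies the policy to remove a factor $\log T$ from the $\CCV$.

\subsection{Related work}

\paragraph{Online optimization with constraints:}
Long-term constraints in online learning go back to \citet{mannor09} and \citet{mahdavi12}. Table~\ref{tab} lists recent guarantees for adversarial constraints. The closest work is that of \citet{ss26b}, whose proof of Theorem~\ref{thm:main} is the only earlier one we know. The algorithm, the relaxed feasible sets and the application of Gr\"unbaum's inequality to the Hedge mean are theirs. Our single potential is their regret potential subtracted from the learner's cumulative cost.

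\paragraph{Joint bounds on regret and CCV:}
Bounding the regret plus a function of the violation, and then inserting the trivial lower bound on the regret, is a familiar device in primal--dual and Lyapunov analyses \citep{mahdavi12,sv24,sv25}. The last two papers build an exponential function of the violation into their algorithms. We borrow the device. What is new is that an inequality of this form holds for Hedge with elimination.

\paragraph{Continuous Hedge and mixtures of learning rates:}
\citet{krichene15} analyze Hedge on a continuum with decreasing rates. Bounding a partition function through a shrunken copy of the domain is an argument of \citet{bk99}; see also \citet{hak07}. Section~\ref{sec:ext} uses product weights \citep{cover91,cms07}, together with the prior on learning rates and the tilted mean of \citet{kve15} and \citet{vek16}. It counts violations as the center-of-gravity method counts cuts \citep{levin65,newman65}. Our addition there is a change of variables that makes these tools compatible.

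\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Regret & CCV & Comments\\
\midrule
\citet{guo22} & $O(\sqrt T)$ & $O(T^{3/4})$ & \\
\citet{sv24} & $O(\sqrt T)$ & $O(\sqrt T\log T)$ & \\
\citet{sv25} & $\tilde O(\sqrt T+T^\theta)$ & $\tilde O(T^{1-\theta})$ & $0\le\theta\le1$\\
\citet{bmv26} & $O(\sqrt T)$ & $O(T^{1/3})$ & $d=2$\\
\citet{ss26a} & $O(\sqrt T)$ & $O(\sqrt T)$ & \\
\citet{ss26b} & $O(\sqrt{T\log T})$ & $O(\log^2T)$ & Two potentials\\
\textbf{This paper}, Theorem~\ref{thm:main} & $O(\sqrt{T\log T})$ & $O(\log^2T)$ & Same policy, one potential\\
\textbf{This paper}, Theorem~\ref{thm:ext} & $O(\sqrt{T\log T})$ & $O(\log T)$ & Averaged learning rate\\
\bottomrule
\end{tabular}
\caption{Dependence on $T$ of guarantees for adversarial convex costs and constraints.}
\label{tab}
\end{table}

\section{Precursor: The Two-Potential Analysis}\label{sec:precursor}
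We recall the shape of the proof of \citet{ss26b} to show where ours departs from it. Write $K_t$ for the surviving set, $\mu$ for normalized volume and $\eta_t$ for the learning rate, and scale the costs to vary by at most one.

Their $\CCV$ proof follows the quantity $H+\log\mu(K_{t-1})+H\log(1+T\eta_t)$. When $T\eta_t\ge1$, a violation lowers the last term by a constant. When $T\eta_t\le1$, they compare the Hedge density with the uniform one and deduce that a violation lowers the volume term by a constant. Their regret proof is a separate argument. Using an intermediate density, it shows that a violation earns a credit of at least $e^{-2}/\eta_t$. Of this, $0.1/\eta_t$ pays for lowering the rate, and the rest is discarded.

We keep the rest, which is more than a quarter of the credit. Because $1/\eta_t$ grows by a fixed factor at each violation, the surplus adds up to the exponential term in~\eqref{eq:main}. This replaces their entire $\CCV$ argument. We also do without the intermediate density and Hoeffding's lemma, by estimating the cost update and the elimination in one step.

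\subsection{Gr\"unbaum's inequality}
A density is \emph{log-concave} if its logarithm, with $\log0=-\infty$, is concave. Beyond elementary convexity we use one external result, which the original proof also takes from the literature.

\begin{lemma}[{\citealp{grunbaum60}; \citealp[Lemma~5.12]{lv07}}]\label{lem:gr}
Let $Y$ be a random vector in $\R^n$ with a log-concave density. Every closed halfspace that contains $\E Y$ contains $Y$ with probability at least $1/e$.
\end{lemma}

A convex set that misses $\E Y$ lies on one side of a hyperplane through $\E Y$, and hyperplanes have probability zero. Therefore
\begin{equation}\label{eq:cut}
 \Prob(Y\notin C)\ge1/e\qquad\text{for every convex $C$ with }\E Y\notin C.
\end{equation}

\section{Problem formulation}
The decision set $\X\subset\R^d$ is compact and convex, with diameter at most $D$. Passing to its affine hull, we may assume that it has nonempty interior. Let $\mu$ be the uniform probability measure on $\X$. The horizon $T\ge2$ is known, all $f_t,g_t:\X\to\R$ are convex and $G$-Lipschitz, and Assumption~\ref{as:feas} holds. Logarithms are natural. Set
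\[
 H=d\log T,\qquad \delta=\frac{GD}{T},\qquad
 K_t=\{x\in\X: g_s(x)\le\delta\text{ for all }s\le t\}.
\]
The sets $\X=K_0\supseteq K_1\supseteq\cdots$ are compact and convex.\footnote{Convexity of $g_t$ is used nowhere else. As in \citet{ss26b}, Lipschitz quasiconvex constraints are therefore covered as well.}
Let $v_t=\ind\{g_t(x_t)>\delta\}$ and $M=\sum_{t=1}^Tv_t$. Comparing $x_t$ with a point of $\X^\star$ gives $g_t(x_t)\le GD$, so
\begin{equation}\label{eq:ccv}
 \CCV_T\le\delta T+GD\,M=GD\,(1+M).
\end{equation}
Our arguments hold for each realized sequence of functions, so the adversary may be adaptive.

\section{The Algorithm and Its Guarantee}
Algorithm~\ref{alg:main} is the policy of \citet{ss26b}, unchanged. Its densities are well defined because $\mu(K_t)>0$ by Lemma~\ref{lem:copy} below.

\begin{algorithm}[ht]
\caption{Continuous Hedge with Elimination \citep{ss26b}}\label{alg:main}
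\textbf{Input:} an initial learning rate $\eta_1>0$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Play the mean $x_t$ of the probability density $p_t\propto\ind_{K_{t-1}}\exp\bigl(-\eta_t\sum_{s<t}f_s\bigr)$.
\item Receive $f_t$ and $g_t$, and set $\eta_{t+1}=\eta_t\big/\bigl(1+\frac{v_t}{10H}\bigr)$.
\end{enumerate}
\end{algorithm}

\begin{framed}
\begin{theorem}[\citealp{ss26b}]\label{thm:main}
For convex $G$-Lipschitz costs and constraints, Algorithm~\ref{alg:main} with $\eta_1=\frac1{GD}\min\bigl\{1,\sqrt{8H/T}\bigr\}$ satisfies
\[
 \Regret_T=O\bigl(GD\sqrt{dT\log T}\bigr),\qquad \CCV_T=O\bigl(GD\,d\log^2T\bigr),
\]
where the implied constants are absolute.
\end{theorem}
\end{framed}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Dividing $f_t$, $g_t$ and $\delta$ by $GD$ and multiplying the rates by $GD$ does not change the actions. We therefore assume $GD=1$. Define
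\[
 r_t(x)=f_t(x_t)-f_t(x)\in[-1,1],\qquad R_t=\sum_{s\le t}r_s,
\]
and fix $u\in\X^\star$ with $R_T(u)=\Regret_T$. In particular $|\Regret_T|\le T$.

\subsection{A Geometric Fact}
\begin{lemma}[A shrunken copy survives]\label{lem:copy}
The set $C=(1-\frac1T)u+\frac1T\X$ is contained in $K_T$ and has $\mu(C)=e^{-H}$. Moreover, $|r_t(x)-r_t(u)|\le1/T$ for all $x\in C$ and all $t$.
\end{lemma}
\begin{proof}
By convexity $C\subseteq\X$, and by scaling $\mu(C)=T^{-d}$. Points of $C$ are within $D/T$ of $u$. Hence on $C$ each $f_t$ and $g_t$ is within $GD/T=1/T=\delta$ of its value at $u$, and $g_t(u)\le0$.
\end{proof}

\subsection{One Potential for Both Bounds}
We prove~\eqref{eq:main} for every $\eta_1\in(0,1]$. Consider
\[
 \Phi_t=\frac1{\eta_{t+1}}\log\int_{K_t}e^{\eta_{t+1}R_t}\,d\mu,\qquad\text{so that }\Phi_0=0.
\]
Let $\E_t$ and $\Prob_t$ refer to $x\sim p_t$. This density is log-concave with mean $x_t$. Thus $\E_t[r_t]\le0$ by Jensen's inequality, and $\Prob_t(x\notin K_t)\ge v_t/e$ by~\eqref{eq:cut}. Since $e^{-1}\le e^z\le1+z+z^2$ for $|z|\le1$,
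\begin{equation}\label{eq:step}
 \E_t\bigl[\ind_{K_t}e^{\eta_tr_t}\bigr]
 \le\E_t\bigl[e^{\eta_tr_t}\bigr]-e^{-1}\Prob_t(x\notin K_t)
 \le1+\eta_t^2-e^{-2}v_t.
\end{equation}
It follows that
\begin{align*}
 \Phi_t
 &\stackrel{(a)}{\le}\frac1{\eta_t}\log\int_{K_t}e^{\eta_tR_t}\,d\mu
 \stackrel{(b)}{=}\Phi_{t-1}+\frac1{\eta_t}\log\E_t\bigl[\ind_{K_t}e^{\eta_tr_t}\bigr]\\
 &\stackrel{(c)}{\le}\Phi_{t-1}+\eta_t-\frac{e^{-2}v_t}{\eta_t}
 \stackrel{(d)}{\le}\Phi_{t-1}+\eta_1-\frac{4H}{3}\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Bigr).
\end{align*}
Here (a) holds because $\eta_{t+1}\le\eta_t$ and the power mean $(\int h^\eta\,d\mu)^{1/\eta}$ of $h=\ind_{K_t}e^{R_t}$ is nondecreasing in $\eta$. Step (b) uses $p_t\propto\ind_{K_{t-1}}e^{\eta_tR_{t-1}}$. Step (c) is~\eqref{eq:step} with $\log y\le y-1$. Step (d) is the update rule $v_t/\eta_t=10H(1/\eta_{t+1}-1/\eta_t)$ with $10e^{-2}>4/3$.

Sum over $t$, and bound $\Phi_T$ from below by integrating only over the set $C$ of Lemma~\ref{lem:copy}:
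\[
 \Regret_T-1-\frac H{\eta_{T+1}}\;\le\;\Phi_T\;\le\;\eta_1T+\frac{4H}{3\eta_1}-\frac{4H}{3\eta_{T+1}}.
\]
As $1/\eta_{T+1}=(1+\frac1{10H})^M/\eta_1$, this is~\eqref{eq:main}.

\subsection{The CCV and Regret Bounds}
Inserting $\Regret_T\ge-T$ and $\eta_1\le1$ into~\eqref{eq:main} gives $(1+\frac1{10H})^M\le4+9T/H$. Since $\log(1+1/y)\ge1/(y+1)$ for $y>0$, and $H\ge\log2$,
\[
 M\le(10H+1)\log(4+9T/H)=O(d\log^2T).
\]
By~\eqref{eq:ccv}, this is the $\CCV$ bound.

Inserting $M\ge0$ into~\eqref{eq:main} gives $\Regret_T\le1+\eta_1T+H/\eta_1$. If $T\ge8H$, then $\eta_1=\sqrt{8H/T}$ and this is at most $1+4\sqrt{HT}$. Otherwise $\Regret_T\le T\le\sqrt{8HT}$. Restoring the factor $GD$ proves Theorem~\ref{thm:main}.\qed

\paragraph{Observation: Exp-concave costs.}
The logarithmic regret bound of \citet{ss26b} follows from the same calculation. Suppose that each $e^{-\alpha f_t}$ is concave and, in the original units, take $\eta_1=\min\{\alpha,1/(GD)\}$. Then $e^{\eta_tr_t}$ is concave, so $\E_t[e^{\eta_tr_t}]\le1$. The terms $\eta_t^2$ in~\eqref{eq:step} and $\eta_1T$ in~\eqref{eq:main} disappear. The regret becomes $O((GD+\alpha^{-1})\,d\log T)$, and the bound on $M$ still holds.

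\section{Extension to Logarithmic Constraint Violation}\label{sec:ext}
Algorithm~\ref{alg:main} needs about $H$ violations to halve its rate, and the proof allows about $\log T$ halvings. We can avoid the second factor by keeping all rates in play from the start. We continue to divide the functions by $GD$ and keep the notation $K_t,v_t,M,r_t,R_t,u$. Inequality~\eqref{eq:ccv} and Lemma~\ref{lem:copy} apply to any policy.

For a convex set $K\subseteq\X$, consider the truncated cone
\[
 \widehat K=\{(\eta,\eta x):0<\eta\le\tfrac14,\ x\in K\}\subset\R^{d+1},
\]
which is convex. Let $\pi$ be the law of $(\eta,x)$ when $(\eta,\eta x)$ is uniform on $\widehat\X$. Equivalently, $x\sim\mu$, and $\eta$ is independent of $x$ with $\pi(\eta\le s)=(4s)^{d+1}$ for $0\le s\le\frac14$. Define
\[
 w_t(\eta,x)=\ind_{K_t}(x)\prod_{s\le t}\bigl(1+\eta r_s(x)\bigr),\qquad W_t=\int w_t\,d\pi.
\]
Each factor in the product is at least $3/4$, so $W_t>0$. Let $\E_t$ and $\Prob_t$ now refer to the probability measure $w_{t-1}\,d\pi/W_{t-1}$. In round $t$ the policy plays
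\begin{equation}\label{eq:play}
 x_t=\frac{\E_t[\eta x]}{\E_t[\eta]}\in K_{t-1}.
\end{equation}

\begin{framed}
\begin{theorem}\label{thm:ext}
For convex $G$-Lipschitz costs and constraints, the policy~\eqref{eq:play} satisfies
\[
 \Regret_T\le8GD\sqrt{dT\log T},\qquad \CCV_T\le GD\,(1+16\,d\log T).
\]
\end{theorem}
\end{framed}

\begin{proof}
\emph{Upper bound on $W_T$.} Under $\Prob_t$, the vector $(\eta,y)=(\eta,\eta x)$ has density proportional to $\prod_{s<t}(1+\eta r_s(y/\eta))$ on $\widehat K_{t-1}$. The map $(\eta,y)\mapsto\eta r_s(y/\eta)$ is the perspective of a concave function, hence concave \citep[Section~3.2.6]{bv04}. The density is therefore log-concave. Its mean is $\E_t[\eta]\,(1,x_t)$, which lies outside $\widehat K_t$ when $v_t=1$. So~\eqref{eq:cut} gives $\Prob_t(x\notin K_t)\ge v_t/e$. Also, Jensen's inequality for the $\eta$-weighted average~\eqref{eq:play} gives $\E_t[\eta r_t]\le0$. Hence
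\[
 \frac{W_t}{W_{t-1}}=\E_t\bigl[\ind_{K_t}(1+\eta r_t)\bigr]\le1-\frac34\cdot\frac{v_t}{e}\le e^{-v_t/4}.
\]
Since $W_0=1$, we obtain $W_T\le e^{-M/4}$.

\emph{Lower bound on $W_T$.} Fix $a\in[0,\frac18]$ and let $B=(a,a+\frac1{4T}]\times C$, with $C$ as in Lemma~\ref{lem:copy}. As $a+\frac1{4T}\le\frac14$,
\[
 \pi(B)=\bigl((4a+1/T)^{d+1}-(4a)^{d+1}\bigr)T^{-d}\ge T^{-2d-1}\ge e^{-3H}.
\]
On $B$ we have $|\eta r_t(x)-ar_t(u)|\le\eta/T+(\eta-a)\le\frac1{2T}$. On $[-\frac14,\frac14]$, the function $\log(1+z)$ is $\frac43$-Lipschitz and at least $z-z^2$. Thus $\log w_T\ge aR_T(u)-a^2T-\frac23$ throughout $B$.

Comparing the two bounds and using $\frac23<\log2\le H$, we find
\[
 a\,\Regret_T+\frac M4\le4H+a^2T\qquad\text{for all }a\in[0,\tfrac18].
\]
The choice $a=0$ gives $M\le16H$, and~\eqref{eq:ccv} bounds the $\CCV$. If $T\ge64H$, the choice $a=\sqrt{H/T}$ gives $\Regret_T\le5\sqrt{HT}$. Otherwise $\Regret_T\le T\le8\sqrt{HT}$.
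\end{proof}

\paragraph{Tightness:}
For fixed $d\ge2$, \citet{ss26a} show that no-regret policies can be forced to incur a $\CCV$ of $\Omega\bigl((\log T)^{(d-1)/(d+1)}/\log\log T\bigr)$. Theorem~\ref{thm:ext} is within a factor $O\bigl((\log T)^{2/(d+1)}\log\log T\bigr)$ of this bound.

\section{Conclusion}
Both guarantees for continuous Hedge with elimination follow from one telescoping sum: too many violations would push the regret below $-GDT$, which is impossible. Averaging over the learning rate also leads to a single inequality for both quantities, and reduces the $\CCV$ to $O(GD\,d\log T)$. Both policies require exact means of log-concave distributions, and we have not studied the cost of approximating them. We also do not know whether logarithmic $\CCV$ is compatible with $O(\sqrt T)$ regret in every fixed dimension.

\begin{thebibliography}{99}\small

\bibitem[Balasundaram et~al.(2026)]{bmv26}
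H.~Balasundaram, K.~K. Mahendran, and R.~Vaze.
Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization.
arXiv:2603.20671, 2026.

\bibitem[Blum and Kalai(1999)]{bk99}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Boyd and Vandenberghe(2004)]{bv04}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Cesa-Bianchi et~al.(2007)]{cms07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Cover(1991)]{cover91}
T.~M. Cover.
Universal portfolios.
\emph{Mathematical Finance}, 1:1--29, 1991.

\bibitem[Gr\"unbaum(1960)]{grunbaum60}
B.~Gr\"unbaum.
Partitions of mass-distributions and of convex bodies by hyperplanes.
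\emph{Pacific Journal of Mathematics}, 10:1257--1261, 1960.

\bibitem[Guo et~al.(2022)]{guo22}
H.~Guo, X.~Liu, H.~Wei, and L.~Ying.
Online convex optimization with hard constraints: Towards the best of two worlds and beyond.
In \emph{NeurIPS}, 2022.

\bibitem[Hazan et~al.(2007)]{hak07}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Koolen and van Erven(2015)]{kve15}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Krichene et~al.(2015)]{krichene15}
W.~Krichene, M.~Balandat, C.~Tomlin, and A.~Bayen.
The Hedge algorithm on a continuum.
In \emph{ICML}, 2015.

\bibitem[Levin(1965)]{levin65}
A.~Yu. Levin.
On an algorithm for the minimization of convex functions.
\emph{Soviet Mathematics Doklady}, 6, 1965.

\bibitem[Lov\'asz and Vempala(2007)]{lv07}
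L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30:307--358, 2007.

\bibitem[Mahdavi et~al.(2012)]{mahdavi12}
M.~Mahdavi, R.~Jin, and T.~Yang.
Trading regret for efficiency: Online convex optimization with long term constraints.
\emph{Journal of Machine Learning Research}, 13:2503--2528, 2012.

\bibitem[Mannor et~al.(2009)]{mannor09}
S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu.
Online learning with sample path constraints.
\emph{Journal of Machine Learning Research}, 10:569--590, 2009.

\bibitem[Newman(1965)]{newman65}
D.~J. Newman.
Location of the maximum on unimodal surfaces.
\emph{Journal of the ACM}, 12:395--398, 1965.

\bibitem[Sarkar and Sinha(2026a)]{ss26a}
D.~Sarkar and A.~Sinha.
A geometric approach to constrained online learning.
arXiv:2605.21107, 2026.

\bibitem[Sarkar and Sinha(2026b)]{ss26b}
D.~Sarkar and A.~Sinha.
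$\tilde O(\sqrt T)$ regret and polylogarithmic constraint violation for COCO.
arXiv:2610.03983, 2026.

\bibitem[Sinha and Vaze(2024)]{sv24}
A.~Sinha and R.~Vaze.
Optimal algorithms for online convex optimization with adversarial constraints.
In \emph{NeurIPS}, 2024.

\bibitem[Sinha and Vaze(2025)]{sv25}
A.~Sinha and R.~Vaze.
Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints.
In \emph{NeurIPS}, 2025.

\bibitem[van Erven and Koolen(2016)]{vek16}
T.~van Erven and W.~M. Koolen.
MetaGrad: Multiple learning rates in online learning.
In \emph{NeurIPS}, 2016.

\end{thebibliography}
\end{document}
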